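\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\REG}{\mathtt{REG}}
\newcommand{\REW}{\mathtt{REW}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\tmin}{t_{\min}}
\newcommand{\tmax}{t_{\max}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Bandits with Controlled Restarts:\\ Optimal Regret Below the Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
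Abandoning a slow task and starting again can greatly increase the reward earned in a fixed time. We study how fast the best restart time can be learned from right-censored trials. For an interval of restart times and a reward rate that falls off like $|t-t^*|^q$ around its maximizer, Cayci, Eryilmaz and Srikant obtained $O(\sqrt{\tau\log\tau})$ regret over a horizon $\tau$. We show that when the time needed to reset is a Lipschitz function of the restart time, the optimal regret is $\Theta(\tau^{(q-1)/(2q-1)})$. For a quadratic peak this is $\Theta(\tau^{1/3})$. More generally, the optimal regret over $\gamma$-H\"older resetting times is $\Theta(\tau^{(q-\gamma)/(2q-\gamma)})$, where $\gamma=0$ allows arbitrary resetting times. One algorithm attains all these rates without logarithmic factors, without knowing $q$, and without moment or density assumptions on the completion times.
\end{abstract}

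\section{Introduction}
The running time of a randomized procedure can vary by orders of magnitude between runs. A controller that wants to finish many tasks before a deadline should then cut long runs short \citep{luby}. The best cutoff depends on an unknown distribution, and a run that is cut short hides the tail of that distribution.

\citet{ces20} formulated this as a bandit problem in which an action consists of an arm and a restart time. For an interval of restart times, their UCB-RC Algorithm has regret $O(\sqrt{\tau\log\tau})$, provided that the reward rate is unimodal with a peak of known order $q>1$. In this paper we determine the optimal regret under that condition.

The improvement comes from comparing restart times on the same trials. Two nearby cutoffs give almost the same outcome unless the task ends between them. If both cutoffs are nearly optimal, such trials must carry little expected reward, since otherwise the later cutoff would be much better than the earlier one. Thus the difference of two reward rates becomes less noisy as the set of candidates shrinks. As an application, the cutoff of a randomized solver with Pareto running times can be learned with $O(\tau^{1/3})$ regret for every tail index, by an algorithm that is not told the parametric family.

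\subsection{Related Work}
For finitely many restart times, logarithmic regret bounds appear in \citet{ces19,ces20} and \citet{sharoff}. \citet{bengs} consider censored resource consumption with a different objective, and \citet{ganesaraman} learn a replacement interval from a finite set. \citet{lattimore} give worst-case bounds for learning a waiting time over a fixed number of rounds. For reward-rate maximization over a continuum, the closest result is the UCB-RC bound of \citet{ces20}, whose condition on the peak comes from \citet{combes}. We know of no earlier bound below $\sqrt\tau$ for this problem.

The closest fast rate in another model is due to \citet{achddou}. They use local concentration of the empirical distribution function to obtain $O(T^{1/3+\epsilon})$ regret, for every $\epsilon>0$, in first-price auctions with a locally quadratic utility. The idea of exploiting local increments is the same as here. In their setting the competing bid is always observed and has a regular density, and the objective is a mean rather than a ratio of means. The underlying statistical effect is classical in cube-root asymptotics \citep{kim} and in localized excess-risk bounds \citep{koltchinskii}.

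We borrow several other ideas. Sampling the most informative surviving action is the standard use of one-sided feedback \citep{cesa,zhao}. Geometric scales of cutoffs go back to \citet{luby}. Relaxing the confidence level as the sample size approaches the horizon follows \citet{audibert} and \citet{auer}. Our lower bounds use Le Cam's two-point method \citep{tsybakov} and a multiscale argument in the spirit of \citet{antos}.

Our contributions are the following.
\begin{itemize}
\item For a finite set of restart times, we bound the regret of a paired elimination algorithm by the widths of the near-optimal sets (Theorem~\ref{thm:finite}). The variance control that it needs is derived from near-optimality, so no density is assumed.
\item For an interval of restart times, we prove $O(\tau^{(q-\gamma)/(2q-\gamma)})$ regret (Theorem~\ref{thm:main}). This is our main result. It allows several arms and an unknown $q$, and it extends to unbounded restart times (Corollary~\ref{cor:unbounded}).
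\item We prove matching lower bounds for all $q>1$ and $\gamma\in[0,1]$, on instances that satisfy the hypotheses of \citet{ces20} (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Notation}
We write $[K]=\{1,\ldots,K\}$, $x\wedge y=\min\{x,y\}$, and $\I$ for an indicator. The letter $c$ stands for a positive universal constant and $c_q$ for a positive constant depending only on $q$. Both may change from line to line. We use the convention $0^0=1$.

\section{System Setup}
We use the model of \citet{ces20}, without its moment conditions. In trial $n$, arm $k\in[K]$ has a completion time $X_{k,n}\in(0,\infty]$ and a reward $R_{k,n}\in[0,1]$. These pairs are independent over $(k,n)$ and identically distributed over $n$. The two coordinates of a pair may be dependent.

An action is a pair $(k,t)\in[K]\times\T$. Except in Corollary~\ref{cor:unbounded}, the set $\T$ has a smallest element $\tmin>0$ and a largest element $\tmax<\infty$. Abandoning a trial at time $t$ takes a known, measurable \emph{resetting time} $C_k(t)\in[0,t]$. The controller observes the duration and the reward of the trial,
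\[
U_{k,n}(t)=X_{k,n}\wedge t+C_k(t)\I\{X_{k,n}>t\},\qquad V_{k,n}(t)=R_{k,n}\I\{X_{k,n}\le t\}.
\]
A policy $\pi$ chooses the action $(k_n,t_n)$ from past observations and the horizon $\tau$. Let $N=\inf\{n:\sum_{i\le n}U_{k_i,i}(t_i)>\tau\}$, and define
\begin{gather*}
\REW_\pi(\tau)=\sum_{n\le N}V_{k_n,n}(t_n),\qquad \OPT(\tau)=\sup_\pi\E[\REW_\pi(\tau)],\\
\REG_\pi(\tau)=\OPT(\tau)-\E[\REW_\pi(\tau)].
\end{gather*}
Put $u_k(t)=\E[U_{k,1}(t)]$ and $v_k(t)=\E[V_{k,1}(t)]$. The reward rate, the optimal rate and the gap are
\[
r_k(t)=v_k(t)/u_k(t),\qquad r_*=\sup_{k,t}r_k(t),\qquad \Delta_k(t)=r_*-r_k(t).
\]
We assume $r_*>0$, since otherwise every policy has zero regret. We drop the indices $k$ and $n$ when they are clear.

\section{Application: Restarting a Randomized Solver}\label{sec:application}
Suppose that a solver earns one unit per completed run and resets instantly, so that $K=1$, $R\equiv1$ and $C\equiv0$. Where $X$ has a continuously differentiable hazard rate $\lambda$,
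\[
r'(t)=\frac{\p(X>t)}{u(t)}\big(\lambda(t)-r(t)\big).
\]
At a critical point, $r''(t)=\p(X>t)\lambda'(t)/u(t)$. An interior maximum is therefore quadratic whenever $\lambda'$ is negative there.

For example, let $\p(X>t)=t^{-\alpha}$ for $t\ge1$, with any $\alpha>0$. Then $\lambda(t)=\alpha/t$. We have $r(1)=0<\lambda(1)$, and $r(t)>\lambda(t)$ for large $t$ because $u(t)=o(t)$. So a critical point exists in $(1,\infty)$. It is unique because every critical point there is a strict local maximum. Hence $r$ is unimodal with a quadratic peak. This is the case $q=2$, $\gamma=1$ below, for which the regret is $O(\tau^{1/3})$.

\section{Near-Optimal Policies}
Repeating an action with the best reward rate is optimal up to an additive constant \citep{ces20}. We need the following form of this fact.

\begin{proposition}[Regret and Gaps]\label{prop:gaps}
We have $r_*\tau\le\OPT(\tau)\le r_*(\tau+2\tmax)$. If $\Delta^\pi_s$ is the gap of the action in progress at time $s$, then
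\[
\E\sum_{n\le N}\Delta_{k_n}(t_n)U_{k_n,n}(t_n)-2r_*\tmax\le\REG_\pi(\tau)\le\E\int_0^\tau\Delta^\pi_s\,ds+2r_*\tmax.
\]
\end{proposition}
\begin{proof}
Trial $n$ lasts at least $\min_kX_{k,n}\wedge\tmin$. These variables are positive and i.i.d., so $N$ is finite almost surely. The event $\{N\ge n\}$ and the action $(k_n,t_n)$ are determined before trial $n$. Conditioning on the past and summing over $n$ gives
\[
\E[\REW_\pi(\tau)]=\E\sum_{n\le N}r_{k_n}(t_n)U_{k_n,n}(t_n).
\]
The first $N$ trials have total duration in $(\tau,\tau+2\tmax]$. This gives the upper bound on $\OPT$, and constant policies give the lower bound. The regret bounds follow by subtraction.
\end{proof}

\section{Structure of Near-Optimal Restart Times}
In this section we show that trials ending between two good restart times contribute little.

\begin{definition}[Block]
A \emph{block} $B$ is a finite nonempty set of actions with a common arm, whose smallest and largest restart times $a=a(B)$ and $b=b(B)$ satisfy $a>b/2$. We identify these actions with their restart times and call $b$ the \emph{head}. The \emph{width} of $B$ is
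\[
d=d(B)=b-a+\max_{t\in B}C(t)-\min_{t\in B}C(t).
\]
\end{definition}

Since $C(t)\le t$, we have $X\wedge t\le U(t)\le2(X\wedge t)$. Hence, for $t\in B$,
\begin{equation}\label{eq:compare}
U(b)/4\le U(t)\le2U(b),\qquad a\,\p(X>a)\le u(b).
\end{equation}
We will also use the following identity, valid for all $t\le b$:
\begin{equation}\label{eq:increment}
U(b)-U(t)=(X\wedge b-X\wedge t)+\big(C(b)-C(t)\big)\I\{X>t\}-C(b)\I\{t<X\le b\}.
\end{equation}

\begin{proposition}[Mass Between Near-Optimal Restart Times]\label{prop:mass}
If $B$ is a block with $\Delta(a)\le\epsilon r_*$, then
\[
\E\Big[\Big(\frac R{r_*}+C(b)\Big)\I\{a<X\le b\}\Big]\le2\Big(\epsilon+\frac da\Big)u(b).
\]
\end{proposition}
\begin{proof}
We have $v(b)\le r_*u(b)$ and $v(a)\ge(1-\epsilon)r_*u(a)$. With \eqref{eq:increment}, this yields
\[
\frac{\E[R\,\I\{a<X\le b\}]}{r_*}\le u(b)-u(a)+\epsilon u(a)\le d\,\p(X>a)-C(b)\p(a<X\le b)+\epsilon u(a).
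\]
Rearrange and apply \eqref{eq:compare}.
\end{proof}

\section{Online Learning Algorithms for Controlled Restarts}

\subsection{Right-Censored Feedback and Paired Estimates}
A \emph{batch of length $T$} on a block $B$ repeats the head of $B$ until these trials have used at least $T$ units of time. Its duration lies in $[T,T+2b]$. Each trial reveals $X\wedge b=U(b)\wedge b$ and $V(b)$, which determine $U(t)$ and $V(t)$ for every $t<b$. If the batch has $\nu$ trials, we can therefore compute
\begin{equation}\label{eq:estimate}
\widehat r(t)=\frac{\sum_{i\le\nu}V_i(t)}{\sum_{i\le\nu}U_i(t)},\qquad t\in B.
\end{equation}
Estimating one rate to relative accuracy $\epsilon$ takes time proportional to $1/\epsilon^2$. Proposition~\ref{prop:paired} in Appendix~\ref{app:concentration} shows that, in a near-optimal block, all \emph{differences} of rates reach this accuracy in time proportional to $(\epsilon+d/a)/\epsilon^2$.

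\subsection{Finite Set of Restart Times: PE-RF}
Let $\T$ be finite. We partition a nonempty set $A$ of actions into blocks as follows. For each arm, take its largest remaining restart time $b$, form a block from its restart times in $(b/2,b]$, remove them, and repeat. Let $J(A)$ be the number of blocks and $b(A)$ the largest restart time in $A$. Define
\[
w(A,\epsilon)=\begin{cases}1\wedge\big(\epsilon+d(A)/a(A)\big)&\text{if }J(A)=1,\\ 1&\text{otherwise.}\end{cases}
\]
No block can contain two heads of $A$. Consequently $J(A)$ is nondecreasing under inclusion, and so are $b(A)$ and $w(A,\epsilon)$. We put
\[
J=J([K]\times\T)\le K\big(1+\log_2(\tmax/\tmin)\big),\qquad\kappa=1+r_*\tmax,\qquad\varphi(h)=h\log(e+\tau/h).
\]
The function $\varphi$ is increasing, and $\varphi(zh)\le z\varphi(h)$ for $z\ge1$.

Algorithm~\ref{alg:pe} is paired elimination with restarts on a finite set (PE-RF). Its initialization estimates $r_*$ within a constant factor. Each later stage aims to halve the largest gap among the surviving actions.

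\begin{algorithm}[ht]
\DontPrintSemicolon
\tcp{Execution ends with the trial that crosses time $\tau$.}
$A_0=[K]\times\T$, \ $y=2\log(e+\tau/\tmax)$\;
\For{rounds $j=0,1,\ldots$}{
Run a batch of length $T'_j=2^{j+2}y\,\tmax$ on each block of $A_0$\;
Let $G_j$ be the largest total reward among these batches\;
\lIf{$G_j\ge2y$}{set $\rho=G_j/(16T'_j)$ and leave the loop}
}
\For{stages $m=0,1,\ldots$}{
$h_m=4^m\big(b(A_m)+1/\rho\big)\,w(A_m,2^{-m})$\;
Run a batch of length $T_m=10^{16}\varphi(h_m)$ on each block of $A_m$\;
Compute $\widehat r$ on $A_m$ from these batches by \eqref{eq:estimate}\;
$A_{m+1}=\{(k,t)\in A_m:\widehat r_k(t)\ge\max_{A_m}\widehat r-2^{-m}\rho/4\}$\;
}
\caption{PE-RF Algorithm $\pi^{\tt F}(\T)$}\label{alg:pe}
\end{algorithm}

\begin{theorem}[Regret Upper Bound for PE-RF]\label{thm:finite}
Let
\[
\mathcal N_m=\{(k,t):\Delta_k(t)\le2^{-m}r_*\},\qquad H_m=4^m\big(b(\mathcal N_m)+1/r_*\big)\,w(\mathcal N_m,2^{-m}).
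\]
For every $\tau>0$ and every integer $M\ge0$,
\begin{equation}\label{eq:finite}
\REG_{\pi^{\tt F}}(\tau)\le cJ\kappa\log\Big(e+\frac\tau\tmax\Big)+c\sum_{m=0}^{M-1}2^{-m}r_*J(\mathcal N_m)\varphi(H_m)+\tau\max_{\mathcal N_M}\Delta.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:finite}. The three terms account for the initialization, the first $M$ stages, and the remaining time. The bound does not involve $|\T|$, so we can apply it to very fine grids.

\subsection{Continuous Set of Restart Times: PE-RC}
Now let $\T=[\tmin,\tmax]$. The UCB-RC bound of \citet{ces20} concerns one arm whose reward rate is unimodal with maximizer $t^*$. It requires, for some $q>1$ and $a_1,a_2,\delta_0>0$, that
\begin{equation}\label{eq:ces}
|r(t)-r(t')|\ge a_1|t-t'|^q,\qquad r_*-r(t)\le a_2|t-t^*|^q
\end{equation}
for all $t,t'$ within $\delta_0$ of $t^*$ and on the same side of it. We use two weaker conditions. The first serves only to control the discretization error.

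\begin{assumption}\label{as:grid}
Either every $C_k$ is continuous, or there are $a_2,\delta_0>0$ and an optimal action $(k^*,t^*)$ such that $\Delta_{k^*}(t)\le a_2|t-t^*|$ whenever $|t-t^*|\le\delta_0$.
\end{assumption}

\begin{assumption}\label{as:growth}
There are an optimal action $(k^*,t^*)$ and constants $q>1$, $\gamma\in[0,1]$ and $a_1,L,\Delta_0>0$ such that every action with $\Delta_k(t)\le\Delta_0$ satisfies $k=k^*$ and
\[
\Delta_k(t)\ge a_1|t-t^*|^q,\qquad|t-t^*|+|C_k(t)-C_k(t^*)|\le L|t-t^*|^\gamma.
\]
\end{assumption}

The last inequality always holds with $\gamma=0$ and $L=2\tmax$. It holds with $\gamma=1$ for every Lipschitz resetting time, including zero, constant and proportional ones. Condition \eqref{eq:ces} implies Assumption~\ref{as:grid}. Together with unimodality, it implies Assumption~\ref{as:growth} for any $\Delta_0<a_1\delta_0^q$.

The PE-RC Algorithm $\pi^{\tt C}$ has two steps.
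\begin{enumerate}
\item Put $\eta=\tmin^2/\tau$. Choose a finite grid $\T_Q\subset\T$ that contains both endpoints and has mesh at most $\eta$. Refine it so that each continuous $C_k$ oscillates by at most $\eta$ between consecutive points.
\item Run PE-RF on $\T_Q$.
\end{enumerate}
Neither step uses any constant from the two assumptions.

\begin{theorem}[Regret Upper Bound for PE-RC]\label{thm:main}
Under Assumptions~\ref{as:grid} and \ref{as:growth}, with $\sigma=Lr_*(r_*+1/t^*)$,
\begin{equation}\label{eq:main}
\REG_{\pi^{\tt C}}(\tau)\le c\Big(\frac q{q-\gamma}\Big)^2\Big(\frac{\sigma^q}{a_1^\gamma}\Big)^{\frac1{2q-\gamma}}\tau^{\frac{q-\gamma}{2q-\gamma}}+O(\log\tau)
\end{equation}
for all $\tau\ge\tau_0$. Here $\tau_0$ and the constant in the remainder depend only on $K,\tmin,\tmax,r_*$ and the constants in the assumptions. Under Assumption~\ref{as:grid} alone, the regret is $O(\sqrt\tau)$.
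\end{theorem}

Appendix~\ref{app:main} contains the proof. In outline, the actions with gap at most $g$ form a block of width $O(g^{\gamma/q})$. Up to the confidence factor, halving $g$ takes time $O(g^{\gamma/q-2})$ and costs regret $O(g^{\gamma/q-1})$. These costs grow geometrically, so the last stages dominate. Those stages have length of order $\tau$, where the confidence factor is a constant.

\begin{remark}[Comparison with UCB-RC]
Theorem~\ref{thm:main} improves the order $\sqrt{\tau\log\tau}$ on every instance covered by the UCB-RC bound. The gain is a power of $\tau$ whenever $\gamma>0$. We read unimodality in its usual sense, as the proof in \citet{ces20} does. If it is taken to mean only that a maximizer exists, the last assertion of the theorem still applies.
\end{remark}

\begin{remark}[Finite grids]
Suppose that $r$ is unimodal and satisfies \eqref{eq:ces}, and that $C$ is Lipschitz. Restrict the restart times to a grid of small spacing $\delta$ through $t^*$. In Theorem~\ref{thm:finite}, take the first $M$ with $2^{-M}r_*<a_1\delta^q$. The last term of \eqref{eq:finite} vanishes, and the estimate \eqref{eq:H} below bounds the coefficient of $\log\tau$ by $O(\delta^{1-q})$. The coefficient in the UCB-RB bound of \citet{ces20} is $\Omega(\delta^{-q})$ if the variance of $V(t)$ stays away from zero near $t^*$.
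\end{remark}

The leading term of \eqref{eq:main} does not depend on $\tmax$. This lets us remove the upper limit on restart times.

\begin{corollary}[Unbounded Restart Times]\label{cor:unbounded}
Let $\T=[\tmin,\infty]$, and let every $C_k$ be bounded and continuous. Suppose that Assumption~\ref{as:growth} holds on $[\tmin,\infty)$. Run PE-RC with $\tmax=\tmin\log(e+\tau/\tmin)$. Its regret against all policies on $\T$ satisfies \eqref{eq:main} with an instance-dependent remainder $O(\log^3\tau)$.
\end{corollary}

\section{Regret Lower Bounds}
Fix $q>1$ and $0<a_1\le2^{-q}/(200q)$. Let $K=1$, $\T=[1,3]$ and $R\equiv1$. For a resetting time $C$, let $\mathcal E(C)$ be the set of laws of $X$ on $[1,4]$ for which $\p(X=1)\ge1/7$, $r_*=1/6$, and $r$ is unimodal and satisfies \eqref{eq:ces} throughout $\T$ with $a_2=3^qa_1$. These instances meet all the hypotheses of the UCB-RC bound.

\begin{theorem}[Regret Lower Bounds]\label{thm:lower}
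The following hold even for randomized policies that know $q$, $a_1$, $C$ and $\tau$.
\begin{enumerate}[label=(\roman*)]
\item For every $\gamma\in[0,1]$ and all large $\tau$, there is a resetting time $C$ with $|C(t)-C(t')|\le|t-t'|^\gamma$ such that
\[
\inf_\pi\sup_{\mathcal E(C)}\REG_\pi(\tau)\ge c_q\,a_1^{-\frac\gamma{2q-\gamma}}\tau^{\frac{q-\gamma}{2q-\gamma}}.
\]
For $\gamma=1$ one can take $C\equiv0$.
\item Let $C\equiv0$. For every family of policies $(\pi^\tau)_{\tau>0}$, there is a single law in $\mathcal E(0)$ under which
\[
\limsup_{\tau\to\infty}\frac{\REG_{\pi^\tau}(\tau)}{\tau^{(q-1)/(2q-1)}}\ge c_q\,a_1^{-\frac1{2q-1}}.
\]
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:lower}, prescribes the reward rate and solves a differential equation for the law of $X$. Moving the peak by $h$ then changes this law by only $O(a_1^2h^{2q-\gamma})$ in $\chi^2$-divergence.

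The instances in part (i) satisfy Assumption~\ref{as:growth} with $L=3$ and $\Delta_0=1$, so \eqref{eq:main} holds uniformly over them. The two bounds therefore match in both $\tau$ and $a_1$. For $\gamma<1$, the hard resetting time depends on $\tau$. Part (ii) shows that, for instantaneous resets, the order cannot be improved even with constants that depend arbitrarily on the instance.

\section{Conclusions}
Under the peak condition of \citet{ces20}, the optimal regret for Lipschitz resetting times is of order $\tau^{(q-1)/(2q-1)}$. The optimal order rises continuously to $\sqrt\tau$ as the resetting time becomes rougher. One elimination algorithm attains all these rates by comparing restart times on shared trials. Our results concern the order of the regret: the numerical constant in Algorithm~\ref{alg:pe} was chosen to keep the proofs short and is far too large for practical use.

\appendix
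\section{Concentration Inequalities for Differences of Reward Rates}\label{app:concentration}

\begin{lemma}\label{lem:batch}
Let $x\ge1$ and $T\ge4bx$. Consider a batch of length $T$ with head $b$, with $\nu$ trials and total reward $G$. With probability at least $1-4e^{-x}$,
\[
T/4\le\nu\,u(b)\le4T,\qquad r(b)T/8-x\le G\le8r(b)T+x.
\]
\end{lemma}
\begin{proof}
For i.i.d.\ variables $W_i\in[0,D]$, convexity gives $\E e^{W/D}\le e^{2\E W/D}$ and $\E e^{-W/D}\le e^{-\E W/(2D)}$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-2e^{-x}$,
\[
\tfrac12n\,\E W-Dx\le\sum_{i\le n}W_i\le2n\,\E W+Dx\quad\text{for all }n.
\]
Apply this with $W=U(b)$ and $D=2b$. Here $Dx\le T/2$, and the sum at $n=\nu$ lies in $[T,3T/2]$. This proves the first claim. A second application, with $W=V(b)$ and $D=1$, then proves the second.
\end{proof}

\begin{lemma}\label{lem:monotone}
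Let $(X_i,W_i)$ be i.i.d.\ with $W_i\in[0,D]$. Let $\Theta$ be a finite family of monotone functions from $(0,\infty]$ to $[0,1]$. Fix an integer $n_0\ge1$, $x>0$ and $\beta\in(0,1]$. With probability at least $1-8e^{-x}$,
\[
\max_{n\le n_0}\max_{\theta\in\Theta}\Big|\sum_{i\le n}\big(W_i\theta(X_i)-\E[W\theta(X)]\big)\Big|\le\beta n_0\E W+\frac{4Dx}\beta.
\]
\end{lemma}
\begin{proof}
Let $Y_n$ be the inner maximum and put $\lambda=\beta/(4D)$. Let $\omega_i$ be independent uniform signs. The symmetrization inequality \citep[Lemma 2.3.1]{vw} gives
\[
\E\cosh(\lambda Y_{n_0})\le\E\cosh(2\lambda Y'),\qquad Y'=\max_{\theta\in\Theta}\Big|\sum_{i\le n_0}\omega_iW_i\theta(X_i)\Big|.
\]
Condition on the data and sort the indices by $X_i$. By summation by parts, $Y'$ is at most the largest absolute partial sum of the $\omega_iW_i$, taken in this order or in the reverse order.

L\'evy's inequality states that $\p(\max_{j\le n}|S_j|>z)\le2\p(|S_n|>z)$ for partial sums $S_j$ of independent symmetric variables. Applying it in both orders gives $\p(Y'>z)\le4\p(|\sum_{i\le n_0}\omega_iW_i|>z)$. Since $\cosh z\le1+z^2$ for $|z|\le1$,
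\[
\E\cosh(2\lambda Y')\le4\big(\E\cosh(2\lambda W)\big)^{n_0}\le4\exp(4\lambda^2n_0D\,\E W).
\]
The sequence $\cosh(\lambda Y_n)$ is a submartingale. Doob's inequality now gives
\[
\p\Big(\max_{n\le n_0}Y_n>z\Big)\le8\exp(4\lambda^2n_0D\,\E W-\lambda z).
\]
Take $z=\beta n_0\E W+4Dx/\beta$.
\end{proof}

\begin{proposition}[Paired Concentration]\label{prop:paired}
Let $0<\epsilon\le w\le1$, $x\ge1$ and $0<\zeta\le1/2$. On a block $B$, run a batch of length
\[
T\ge\frac{x\,(b+1/r_*)\,w}{\zeta^2\epsilon^2},
\]
and put $Z(t)=\widehat r(t)-r(t)$. With probability at least $1-52e^{-x}$, the following hold for all $t\in B$.
\begin{enumerate}[label=(\roman*)]
\item $|Z(t)|\le144\,\zeta\epsilon r_*/\sqrt w$.
\item If every gap in $B$ is at most $\epsilon r_*$ and $w\ge\epsilon+d/a$, then $|Z(t)-Z(b)|\le5000\,\zeta\epsilon r_*$.
\end{enumerate}
\end{proposition}
\begin{proof}
Change the unit of time so that $r_*=1$. Put $u=u(b)$, $D=1+b$ and $n_0=\lfloor4T/u\rfloor$. Then $Dx\le\zeta^2\epsilon^2T/w$, and in particular $T\ge4bx$. By Lemma~\ref{lem:batch}, $\nu\le n_0$ outside an event of probability $4e^{-x}$. We will apply Lemma~\ref{lem:monotone} to at most six weights $W$, so the total failure probability is at most $52e^{-x}$. We work outside these failure events.

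For a function $f$ of one trial, write $\Sigma[f]=\sum_{i\le\nu}f_i$ and $\langle f\rangle=\Sigma[f]-\nu\E f$.

\textbf{Step 1.} Each of the following is a weight that does not depend on $t$, times a monotone function of $X$ with values in $[0,1]$:
\begin{gather*}
V(t)=V(b)\cdot\I\{X\le t\},\qquad X\wedge t=(X\wedge b)\cdot\frac{X\wedge t}{X\wedge b},\\
C(t)\I\{X>t\}=b\,\I\{X>a\}\cdot\frac{C(t)}b\I\{X>t\}.
\end{gather*}
The three weights lie in $[0,D]$. Their means are at most $2u$, by $r(b)\le1$ and \eqref{eq:compare}. Lemma~\ref{lem:monotone} with $\beta=\zeta\epsilon/\sqrt w$ bounds each centered sum by $8\beta T+4\beta T$. Thus
\begin{equation}\label{eq:global}
|\langle V(t)\rangle|\le12\zeta\epsilon T/\sqrt w,\qquad|\langle U(t)\rangle|\le24\zeta\epsilon T/\sqrt w.
\end{equation}
Now $Z(t)\Sigma[U(t)]=\langle V(t)\rangle-r(t)\langle U(t)\rangle$. Also $\Sigma[U(b)]\ge T$, and $\Sigma[U(t)]\ge T/4$ by \eqref{eq:compare}. This proves (i), and it gives $|Z(b)|\le36\zeta\epsilon/\sqrt w$.

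\textbf{Step 2.} Assume the conditions of (ii). We may suppose $d>0$, since otherwise $B=\{b\}$. Put $V^\delta=V(b)-V(t)$ and $U^\delta=U(b)-U(t)$. Consider the weights
\[
W^{(1)}=R\,\I\{a<X\le b\},\qquad W^{(2)}=C(b)\I\{a<X\le b\},\qquad W^{(3)}=d\,\I\{X>a\}.
\]
They lie in $[0,D]$, because $d\le wa\le b$. By Proposition~\ref{prop:mass}, the first two have mean at most $2wu$. By \eqref{eq:compare}, the third has mean at most $wu$. We have $V^\delta=W^{(1)}\I\{X>t\}$, and \eqref{eq:increment} reads
\[
U^\delta=W^{(3)}\frac{X\wedge b-X\wedge t}d+W^{(3)}\frac{C(b)-C(t)}d\I\{X>t\}-W^{(2)}\I\{X>t\}.
\]
Up to sign, each multiplier is monotone in $X$ with values in $[0,1]$. Lemma~\ref{lem:monotone} with $\beta=\zeta\epsilon/w$ gives
\begin{equation}\label{eq:local}
|\langle V^\delta\rangle|\le12\zeta\epsilon T,\qquad|\langle U^\delta\rangle|\le36\zeta\epsilon T.
\end{equation}
Moreover $|U^\delta|\le W^{(3)}+W^{(2)}$, so $|\E U^\delta|\le3wu$. Hence $|\Sigma[U^\delta]|\le12wT+36\zeta\epsilon T\le30wT$.

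\textbf{Step 3.} The definitions of $\widehat r$ and $r$ give
\begin{align*}
\big(\widehat r(t)-\widehat r(b)\big)\Sigma[U(t)]&=\widehat r(b)\Sigma[U^\delta]-\Sigma[V^\delta],\\
\big(r(t)-r(b)\big)u(t)&=r(b)\E U^\delta-\E V^\delta.
\end{align*}
Subtracting $\nu$ times the second identity from the first yields
\[
\big(Z(t)-Z(b)\big)\Sigma[U(t)]=Z(b)\Sigma[U^\delta]+r(b)\langle U^\delta\rangle-\langle V^\delta\rangle-\big(r(t)-r(b)\big)\langle U(t)\rangle.
\]
We have $|r(t)-r(b)|\le\epsilon\le\sqrt w\le1$. By \eqref{eq:global}, \eqref{eq:local} and the bounds on $Z(b)$ and $\Sigma[U^\delta]$, the right side is at most $(1080+36+12+24)\zeta\epsilon T$ in absolute value. Dividing by $\Sigma[U(t)]\ge T/4$ proves (ii).
\end{proof}

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}
By Proposition~\ref{prop:gaps}, it suffices to bound $\E\int_0^\tau\Delta^\pi_s\,ds$. For the analysis, we let the algorithm continue beyond time $\tau$. This does not change the integral.

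\textbf{Step 1: initialization.} At most $1+\tau/\tmax$ rounds start by time $\tau$. Let $\mathcal P$ be the event that the conclusion of Lemma~\ref{lem:batch}, with $x=y$, holds for every batch in these rounds. Then
\[
\p(\mathcal P^c)\le4J(1+\tau/\tmax)e^{-y}\le4J\tmax/\tau.
\]
So $\mathcal P^c$ contributes at most $4Jr_*\tmax$.

Let $r_0$ be the largest reward rate among the heads of $A_0$. Within a block, $v(t)\le v(b)$ and $u(t)\ge u(b)/4$. Hence $r_*/4\le r_0\le r_*$.

Work on $\mathcal P$ and consider the rounds that start by time $\tau$. A round with $T'_j\ge96y/r_*$ has $G_j\ge2y$ and is the last one. Thus all these rounds have $T'_j\le\max\{4y\tmax,192y/r_*\}$. Their lengths double, so together they contribute at most $cJ\kappa y$.

If the initialization ends by time $\tau$, its last round satisfies
\[
r_0T'_j/8-y\le G_j\le8r_0T'_j+y,\qquad y\le G_j/2.
\]
These inequalities give $r_0T'_j/12\le G_j\le16r_0T'_j$, and therefore
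\begin{equation}\label{eq:rho}
r_*/768\le\rho\le r_*.
\end{equation}

\textbf{Step 2: one stage.} Fix an optimal action $(k^*,t^*)$. Let $\mathcal G_m$ be the event that $\mathcal P$ holds, the initialization ends by time $\tau$, and $(k^*,t^*)\in A_i\subset\mathcal N_i$ for all $i\le m$. This event is determined at the start of stage $m$. Condition on a history in $\mathcal G_m$.

Apply Proposition~\ref{prop:paired} to each block of $A_m$ with
\[
\epsilon=2^{-m},\qquad w=w(A_m,\epsilon),\qquad x=\log(e+\tau/h_m),\qquad\zeta=10^{-8}.
\]
The batches are long enough because $\rho\le r_*$. If $w=1$, use part (i). If $w<1$, then $A_m$ is a single block and part (ii) applies. In both cases, except with probability $52J(A_m)h_m/\tau$, the estimation errors of any two actions in $A_m$ differ by at most
\[
10^4\zeta\epsilon r_*\le\epsilon\rho/4,
\]
where we used \eqref{eq:rho}. When this holds, $(k^*,t^*)$ survives and every survivor has gap at most $\epsilon\rho/2\le2^{-m-1}r_*$. That is, $\mathcal G_{m+1}$ holds.

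On $\mathcal G_m$, monotonicity and \eqref{eq:rho} give $J(A_m)\le J(\mathcal N_m)$ and $h_m\le768H_m$. Therefore
\[
\p(\mathcal G_m\setminus\mathcal G_{m+1})\le cJ(\mathcal N_m)H_m/\tau.
\]
Also, on $\mathcal G_m$ the stage lasts at most $2J(A_m)T_m\le cJ(\mathcal N_m)\varphi(H_m)$.

\textbf{Step 3: summation.} The sets $A_m$ are nested. So on $\mathcal G_m$, every action played from stage $m$ onwards lies in $\mathcal N_m$, even if a later estimate fails. Split according to the first $m<M$, if any, for which $\mathcal G_m\setminus\mathcal G_{m+1}$ occurs. The expected contribution of all stages on $\mathcal G_0$ is then at most
\[
\sum_{m<M}2^{-m}r_*\Big(cJ(\mathcal N_m)\varphi(H_m)+\tau\,\p(\mathcal G_m\setminus\mathcal G_{m+1})\Big)+\tau\max_{\mathcal N_M}\Delta.
\]
Since $H_m\le\varphi(H_m)$, this and Step 1 prove \eqref{eq:finite}. \qed

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:unbounded}}\label{app:main}

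\textbf{Step 1: discretization.} Let $r_Q$ be the best reward rate on $[K]\times\T_Q$, and put $\xi=r_*-r_Q$. Suppose first that every $C_k$ is continuous. For $t\in\T$, let $t'\ge t$ be the next grid point. Then $v(t')\ge v(t)$, and \eqref{eq:increment} gives
\[
u(t')\le u(t)+2\eta\,\p(X>t)\le(1+2\eta/\tmin)\,u(t).
\]
Hence $\xi\le2r_*\tmin/\tau$. In the other case of Assumption~\ref{as:grid}, $\xi\le a_2\eta$ once $\eta\le\delta_0$. In both cases $\xi=O(1/\tau)$, and we take $\tau$ so large that $r_Q\ge r_*/2$.

By Proposition~\ref{prop:gaps}, the regret on $\T$ exceeds the regret on $\T_Q$ by at most $\tau\xi+2r_*\tmax$. It remains to bound \eqref{eq:finite} for the grid problem, whose optimal rate is $r_Q$. From now on, $\mathcal N_m$ and $H_m$ refer to that problem. We always have $H_m\le4^m\kappa/r_Q$, so the $m$th summand in \eqref{eq:finite} is at most
\begin{equation}\label{eq:crude}
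J\kappa\,2^m\log(e+4^{-m}r_*\tau).
\end{equation}
With $M=\lceil\log_4(r_*\tau)\rceil$, these terms sum to at most $cJ\kappa2^M$, and the last term of \eqref{eq:finite} is at most $\sqrt{r_*\tau}$. This proves the $O(\sqrt\tau)$ bound.

\textbf{Step 2: near-optimal sets.} Now impose Assumption~\ref{as:growth}. Put
\[
p=\gamma/q<1,\qquad\Gamma=\sigma a_1^{-p},\qquad\bar g=(\Gamma/\tau)^{1/(2-p)},\qquad g_m=2^{-m}r_*,\qquad s_m=(2g_m/a_1)^{1/q}.
\]
For large $\tau$, choose $M\ge0$ with $\bar g/2<g_M\le\bar g$. Since $1/(2-p)<1$, we also have $\xi\le g_M$ for large $\tau$. So for $m\le M$, every action in $\mathcal N_m$ has gap at most $2g_m$ in the original problem.

Because $p<1$, there is an $m_0$ such that all $m\ge m_0$ satisfy
\[
2g_m\le\Delta_0,\qquad s_m\le t^*/4,\qquad2^{-m}\le Ls_m^\gamma/(2t^*).
\]
It depends only on $r_*$, $t^*$ and the constants in Assumption~\ref{as:growth}, and it can be chosen uniformly over $t^*\in[\tmin,\tmax]$.

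Let $m_0\le m\le M$. All actions in $\mathcal N_m$ use arm $k^*$ and lie within $s_m$ of $t^*$. They form one block, with $a\ge3t^*/4$, $b\le5t^*/4$ and $d\le4Ls_m^\gamma$. Hence
\[
w(\mathcal N_m,2^{-m})\le\frac{6Ls_m^\gamma}{t^*}\le\frac{12L}{t^*}\Big(\frac{g_m}{a_1}\Big)^p.
\]
Since $4^m=r_*^2/g_m^2$ and $b+1/r_Q\le2(t^*+1/r_*)$, we obtain
\begin{equation}\label{eq:H}
J(\mathcal N_m)=1,\qquad H_m\le24\,\Gamma g_m^{p-2}.
\end{equation}

\textbf{Step 3: summation.} For $m_0\le m<M$, write $m=M-1-j$. Then $2^j\bar g<g_m\le2^{j+1}\bar g$. Since $\Gamma=\tau\bar g^{2-p}$, \eqref{eq:H} gives $H_m\le24\tau2^{-j(2-p)}$. As $\varphi$ is increasing,
\[
\sum_{m_0\le m<M}g_m\varphi(H_m)\le48\,\tau\bar g\sum_{j\ge0}2^{-j(1-p)}\log(e+4^j)\le\frac{c\,\tau\bar g}{(1-p)^2}.
\]
The last term of \eqref{eq:finite} is at most $\tau\bar g$. Its first term is $O(J\kappa\log\tau)$, and by \eqref{eq:crude} so is the sum over $m<m_0$. Finally,
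\[
\tau\bar g=\big(\sigma^q/a_1^\gamma\big)^{1/(2q-\gamma)}\,\tau^{(q-\gamma)/(2q-\gamma)}.
\]
This proves Theorem~\ref{thm:main}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:unbounded}]
Here $r_*$ is the best rate over finite restart times. Let $\bar C$ bound all the $C_k$. We first show that $\OPT(\tau)\le r_*\tau+O(1)$.

Fix a policy on $[\tmin,\infty]$. For $n\le N$, let $z_n\ge0$ be the time left before trial $n$. Put $t'_n=t_n\wedge(z_n+\tmin)$, a finite restart time that is determined before the trial. For $n<N$, the trial lasts at most $z_n$, so replacing $t_n$ by $t'_n$ changes neither its duration nor its reward. With restart time $t'_N$, trial $N$ would last at most $z_N+\tmin+\bar C$. Conditioning as in Proposition~\ref{prop:gaps}, we get
\[
\E[\REW_\pi(\tau)]\le1+\E\sum_{n\le N}V_{k_n,n}(t'_n)\le1+r_*\E\sum_{n\le N}U_{k_n,n}(t'_n)\le1+r_*(\tau+\tmin+\bar C).
\]
For large $\tau$, the interval used by the algorithm contains $t^*$. Steps 1--3 then apply, and neither the bound on $\xi$ nor $m_0$ depends on $\tmax$. Since $J=O(\log\log\tau)$ and $\kappa=O(\log\tau)$, the remainder $O(J\kappa\log\tau)$ is $O(\log^3\tau)$.
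\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Call $\phi:[1,3]\to[-1,1]$ a \emph{profile} if $\phi(1)=-1$, $\phi(3)=1$, and all its difference quotients lie in $[1/2,3/2]$. Define
\[
r_\phi(t)=\tfrac16-a_1|2\phi(t)|^q.
\]
This function is unimodal, with its peak at the zero of $\phi$. It satisfies \eqref{eq:ces} throughout $[1,3]$ with $a_2=3^qa_1$, because $|x^q-y^q|\ge|x-y|^q$ for $x,y\ge0$. By the restriction on $a_1$, we have $r_\phi\in[1/7,1/6]$, and $|r_\phi'|\le3/400$ almost everywhere.

\textbf{Step 1: realizing a reward rate.} Let $C$ be nondecreasing and Lipschitz, with $C(1)=0$ and $C(3)\le1$. Write $r=r_\phi$, and let $\mu$ solve the linear equation
\begin{equation}\label{eq:ode}
\mu'=S:=\frac{1-r\mu}{1+rC},\qquad\mu(1)=1.
\end{equation}
As long as $\mu\in[1,3]$, we have $S\in[3/7,1]$. Hence $1\le\mu(t)\le t$ on all of $[1,3]$. The function $S$ is Lipschitz, and differentiation gives, almost everywhere,
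\begin{equation}\label{eq:density}
f:=-S'=\frac{r'(\mu+C)+r(1-r\mu)(1+C')}{(1+rC)^2}\ge\frac{1+C'}{40}.
\end{equation}
The inequality uses $|r'|(\mu+C)\le0.03$, $r(1-r\mu)\ge1/14$ and $1+rC\le7/6$.

Let $P_\phi$ be the law with mass $r(1)=1-S(1)$ at $1$, density $f$ on $(1,3)$, and mass $S(3)$ at $4$. Under this law, $\p(X>t)=S(t)$ and $\E[X\wedge t]=\mu(t)$ for $t\in[1,3]$. Consequently
\[
v=1-S=\frac{r(\mu+C)}{1+rC},\qquad u=\mu+CS=\frac{\mu+C}{1+rC}.
\]
So $P_\phi$ has reward rate $r_\phi$ and belongs to $\mathcal E(C)$.

\textbf{Step 2: divergence.} Let $0<h\le1/8$. Suppose that two profiles $\phi,\tilde\phi$ agree outside an interval $I\subset(1,3)$ of length $8h$ that contains both their zeros. Take
\[
C(1)=0,\qquad C'=\tfrac18(h^{\gamma-1}-1)\I_I.
\]
Then $C(3)\le1$, and $C\equiv0$ if $\gamma=1$. Moreover,
\[
|C(t)-C(t')|\le\tfrac18h^{\gamma-1}\big(|t-t'|\wedge8h\big)\le|t-t'|^\gamma.
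\]
On $I$, both $|2\phi|$ and $|2\tilde\phi|$ are at most $24h$. With tildes marking the objects built from $\tilde\phi$, we therefore have
\[
|r-\tilde r|\le c_qa_1h^q\I_I,\qquad|r'-\tilde r'|\le c_qa_1h^{q-1}\I_I.
\]
The right side of \eqref{eq:ode} is Lipschitz in $(r,\mu,C)$ on $[1/7,1/6]\times[1,3]\times[0,1]$. Gr\"onwall's inequality gives $|\mu-\tilde\mu|+|S-\tilde S|\le c_qa_1h^q$. The coefficients of $r'$ and $1+C'$ in \eqref{eq:density} are bounded and Lipschitz on the same box. Hence
\[
|f-\tilde f|\le c_qa_1\big(h^{q-1}\I_I+h^q(1+C')\big).
\]
The masses at $1$ are equal, and the masses at $4$ are at least $3/7$. Also, $1+C'\ge h^{\gamma-1}/8$ on $I$ and $\int_1^3(1+C')\le3$. Using the lower bound in \eqref{eq:density}, we obtain
\begin{equation}\label{eq:chi}
\chi^2(P_{\tilde\phi}\|P_\phi)\le c_qa_1^2\Big(h^{2q-2}\int_I\frac{dt}{1+C'}+h^{2q}\Big)\le D_qa_1^2h^{2q-\gamma},
\end{equation}
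where $D_q\ge1$ is a fixed constant that depends only on $q$.

\textbf{Step 3: testing.} Suppose in addition that the two zeros are at distance $h$. Let $\tau=(D_qa_1^2h^{2q-\gamma})^{-1}$ and $n=\lfloor\tau/4\rfloor$. Since $\tau\ge8$, we have $n\ge\tau/8$. For a given policy, define
\[
\ell_\tau(\phi)=\E_\phi\sum_{i\le n}\big(\tfrac16-r_\phi(t_i)\big).
\]
Every trial lasts between $1$ and $4$ units of time, so the first $n$ trials are always performed. By Proposition~\ref{prop:gaps}, the regret under $P_\phi$ is at least $\ell_\tau(\phi)-1$.

The first $n$ actions are functions of $X_1,\ldots,X_n$ and the independent randomness of the policy. By \eqref{eq:chi}, the two joint laws of these variables have Kullback--Leibler divergence at most $1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Every restart time is at distance at least $h/2$ from one of the two zeros, so its two gaps sum to at least $a_1(h/2)^q$. Integrating against the minimum of the two joint laws gives $\ell_\tau(\phi)+\ell_\tau(\tilde\phi)\ge\frac n2a_1(h/2)^q$. Therefore
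\begin{equation}\label{eq:twopoint}
\max\{\ell_\tau(\phi),\ell_\tau(\tilde\phi)\}\ge\Lambda(\tau):=\frac{2^{-q-5}}{D_q}\,a_1^{-\frac\gamma{2q-\gamma}}\tau^{\frac{q-\gamma}{2q-\gamma}}.
\end{equation}

Let $\psi$ equal $1$ on $[-2,2]$, vanish outside $[-4,4]$, and be linear on the two remaining intervals. For large $\tau$, define $h$ by the relation above, and take
\[
\phi(t)=t-2,\qquad\tilde\phi(t)=t-2-h\,\psi\big((t-2)/h\big),\qquad I=[2-4h,2+4h].
\]
These are profiles with zeros $2$ and $2+h$. Now \eqref{eq:twopoint} proves part (i).

\textbf{Step 4: a single instance.} Let $\gamma=1$, so that $C\equiv0$, and put $h_j=8^{-j}$ for $j\ge1$. For a binary sequence $\omega=(\omega_j)_{j\ge1}$, set $\phi_0(t)=t-2$, $z_0=2$, and
\[
\phi_j(t)=\phi_{j-1}(t)-\omega_jh_j\,\psi\big((t-z_{j-1})/h_j\big),\qquad z_j=z_{j-1}+\omega_jh_j.
\]
The $j$th modification is supported on $I_j=[z_{j-1}-4h_j,z_{j-1}+4h_j]$, and these intervals are nested. By induction, $\phi_{j-1}(t)=t-z_{j-1}$ on $I_j$. Indeed, this identity gives $\phi_j(t)=t-z_j$ for $|t-z_{j-1}|\le2h_j$, a range that contains $I_{j+1}$. So each $\phi_j$ has slopes in $\{1/2,1,3/2\}$. The uniform limit $\phi_\omega$ is a profile with zero $2+\sum_j\omega_jh_j$.

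If two sequences agree in their first $j-1$ coordinates, their profiles agree outside $I_j$ and have their zeros in $I_j$. Step 2 then shows that $P_{\phi_\omega}$ is continuous in $\omega$ in total variation, and that $r_{\phi_\omega}$ is continuous in $\omega$ in the uniform norm. Thus $\omega\mapsto\ell_\tau(\phi_\omega)$ is continuous, hence measurable, for each $\tau$.

Draw $\omega$ uniformly at random, and put $\tau_j=(D_qa_1^2h_j^{2q-1})^{-1}$. Flipping $\omega_j$ preserves the law of $\omega$ and moves the zero by exactly $h_j$. Applying \eqref{eq:twopoint} to the policy $\pi^{\tau_j}$ gives
\[
\p\big(\ell_{\tau_j}(\phi_\omega)\ge\Lambda(\tau_j)\big)\ge\tfrac12\quad\text{for every }j.
\]
By the reverse Fatou lemma, with probability at least $1/2$ these events occur for infinitely many $j$. For any such $\omega$, the regret under $P_{\phi_\omega}$ is at least $\Lambda(\tau_j)-1$ along a sequence of horizons tending to infinity. This proves part (ii). \qed

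\end{document}
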